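# XOR Objectives Are Asymptotically Stable Without Gradient Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

XORGAN was proposed as an adversarial objective that might be locally stable without a gradient penalty. Its Jacobian at the desired equilibria is known to have real, non-positive eigenvalues, but its nonlinear stability was left open. We settle this question for smooth critics with a linear output layer, under two non-degeneracy conditions. If the critic's weights are clipped and the output radius is small enough, the set of equilibria is locally asymptotically stable, even for data on a lower dimensional set. The generator converges at rate $t^{-1/2}$, both in continuous time and with a fixed step size, and the critic's input gradient need not vanish. The exponent is exact. With the same critic objective, no smooth generator objective built from critic values has a better worst-case rate. Finally, we show that without clipping the generator can leave a fixed neighbourhood of the target from arbitrarily close to an equilibrium.

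## 1 Introduction

The local behaviour of Generative Adversarial Networks (GAN) [1] depends on the geometry of the data. Nagarajan and Kolter [2] proved local convergence when the generator stays on the support of the data. Mescheder et al. [3] showed that convergence can fail otherwise, and that zero-centred gradient penalties, in the spirit of [4], restore it at an exponential rate. Both conclusions extend to relativistic objectives [5]. Without penalties, Wang and Chizat [6] showed that partial curvature generically suffices in zero-sum games. This does not cover examples such as the Dirac-GAN of [3], where there is no curvature.

Gradient penalties force the final critic to be flat on the data. To avoid this, Tsirigotis et al. [7] introduced XORGAN, whose equilibria place no condition on the critic's input gradient. They left open a Lyapunov argument for asymptotic stability to an invariant set. We give such an argument, find the exact rate, and show that a bound on the critic's weights is needed.

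### 1.1 Discussion on the limits of linearization

Let $P$ be the target distribution, $Q_\theta=G_\theta\#Z$ the generated distribution, and $C_\psi$ the critic.

**Proposition 1.1 (Stationary points of XORGAN, Tsirigotis et al. [7])**

Every point with $Q_\theta=P$ and $C_\psi=0$ on $\operatorname{supp}P$ is stationary for XORGAN. The Jacobian there is block triangular and has real, non-positive eigenvalues. Its generator block is $-\frac12gg^T$, where $g=\nabla_\theta\mathbb E_{Q_\theta}C_\psi$.

The generator block has rank at most one, so linearization decides at most one generator direction. The same obstacle affects the closest later result. Tong et al. [8] prove local convergence for related pairwise objectives, assuming that the discriminator keeps the generator's Hessian positive definite transversally to the solution set. For XORGAN this is impossible once there are two transversal directions. Stability is decided by terms of higher order.

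## 2 Methodology

We consider critics $C_\psi(x)=w\cdot f_\omega(x)$ with $\psi=(w,\omega)$. Both the output layer $w$ and the hidden weights $\omega$ are trained. With $\sigma$ the sigmoid, the objectives of [7] are

$$
\begin{aligned}
D(x,y)&=\sigma(C_\psi(x))\,\sigma(-C_\psi(y))+\sigma(-C_\psi(x))\,\sigma(C_\psi(y)),\\
L_{GAN}&=\mathbb E_P\log\sigma(C_\psi)+\mathbb E_{Q_\theta}\log\sigma(-C_\psi),\\
L_{XOR}&=\mathbb E_{P\otimes P}\log(1-D)+\mathbb E_{Q_\theta\otimes Q_\theta}\log(1-D)+2\,\mathbb E_{P\otimes Q_\theta}\log D .
\end{aligned}
$$

We leave these objectives unchanged and confine the critic to $K_r=rW\times\Omega$. Here $W$ and $\Omega$ are compact and convex, and $W$ contains the Euclidean unit ball. Cubes give weight clipping [9], and balls give norm constraints.

**Definition 2.1 (Training dynamics)**

For a learning-rate ratio $\eta>0$ and a step $h>0$, one update advances time by $h$ and reads

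$$
\theta^+=\theta-h\nabla_\theta L_{XOR},\qquad \psi^+=\operatorname{proj}_{K_r}\big(\psi+h\eta\nabla_\psi L_{GAN}\big).\tag{1}
$$

By $h=0$ we mean the continuous-time system

$$
\dot\theta=-\nabla_\theta L_{XOR},\qquad \dot\psi\in\eta\nabla_\psi L_{GAN}-\mathcal N_{K_r}(\psi),\tag{2}
$$

where $\mathcal N$ is the normal cone.

For locally Lipschitz gradients, (2) has a unique local Lipschitz solution [10]. In the interior of $K_r$, with $\eta=1$, it is the system studied in [7].

Let $\mathcal M_G=\{\theta:Q_\theta=P\}$ and fix $\theta^*\in\mathcal M_G$. We make three assumptions.

- **(A1) Smoothness.** Each $f_\omega$ is continuous. The map $F(z;\theta,\omega)=\frac12f_\omega(G_\theta(z))$ is $C^2$ in $(\theta,\omega)$ on a fixed neighbourhood of $\{\theta^*\}\times\Omega$. There, $F$ and its first two derivatives are bounded by a function $H(z)$ with $\mathbb EH^4<\infty$.
- **(A2) Identifiability.** Near $\theta^*$, $\mathcal M_G$ is a $C^3$ submanifold, possibly a point. For each $\omega\in\Omega$, the matrix $B_\omega=\partial_\theta\mathbb E_{Q_\theta}f_\omega|_{\theta^*}$ has kernel $T_{\theta^*}\mathcal M_G$.
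- **(A3) Constant rank.** The rank of $A_\omega=\mathbb E_Pf_\omega f_\omega^T$ is constant on $\Omega$.

The kernel condition in (A2) is the identifiability condition of [3] at the critics $(0,\omega)$. Assumption (A3) plays the role of the manifold assumption on equilibrium critics in [7]. It is automatic for fixed features, and it holds locally around an open dense set of $\omega$. Neither distribution needs a density.

Let $\Pi_\omega$ be the orthogonal projector onto $\ker A_\omega$, so that $\Pi_\omega f_\omega=0$ on $\operatorname{supp}P$. Define

$$
d=\operatorname{dist}(\theta,\mathcal M_G),\qquad u=(I-\Pi_\omega)w,\qquad \rho^2=d^2+|u|^2 .
$$

The equilibria of Proposition 1.1 are exactly the points with $\rho=0$.

## 3 Theoretical Results

### 3.1 Structure of the XORGAN Gradient

Let $s=\frac12C_\psi(G_\theta(Z))$, and let $\bar s$ have the law of $\frac12C_\psi(x)$ with $x\sim P$. Primes denote independent copies. Put

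$$
\Delta=\mathbb E\bar s-\mathbb Es,\qquad \varphi=\log\cosh,\qquad \ell=-L_{GAN}-2\log2 .
$$

**Lemma 3.1 (The generator descends a squared gap)**

$$
\ell=\mathbb E\varphi(\bar s)+\mathbb E\varphi(s)-\Delta,\tag{3}
$$

$$
\nabla_\theta L_{XOR}=2\,\mathbb E\big[\big(\tanh(s+s')+\tanh(s-\bar s')-2\tanh s\big)\nabla_\theta s\big],\tag{4}
$$

$$
|\nabla_\theta L_{XOR}-2\Delta\nabla_\theta\Delta|\le12\,\|\nabla_\theta s\|_4\,\max(\|s\|_4,\|\bar s\|_4)^3 .\tag{5}
$$

*Proof:* The identity $\sigma(2a)=e^a/(2\cosh a)$ gives (3). At critic values $2a$ and $2b$ it also gives

$$
D=\frac{\cosh(a-b)}{2\cosh a\cosh b},\qquad 1-D=\frac{\cosh(a+b)}{2\cosh a\cosh b}.
$$

Hence the $\theta$-dependent part of $L_{XOR}$ is $\mathbb E\varphi(s+s')+2\mathbb E\varphi(s-\bar s')-4\mathbb E\varphi(s)$, which yields (4). Replacing $\tanh$ by the identity in (4) gives $2\Delta\nabla_\theta\Delta$. The bound $|\tanh a-a|\le|a|^3/3$ and Hölder's inequality give (5). □

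### 3.2 Stability Analysis in Continuous and Discrete Time

**Theorem 3.2 (Asymptotic stability of XORGAN)**

Assume (A1)–(A3). There are thresholds $r_0(\eta)>0$ and $\eta_0(r)<\infty$ such that the conclusion below holds in each of the following cases.

- **(a)** The ratio $\eta$ is arbitrary and $r\le r_0(\eta)$. Nothing is assumed about supports.
- **(b)** Both $r$ and $\eta$ are arbitrary, and $\operatorname{supp}Q_\theta\subseteq\operatorname{supp}P$ for $\theta$ near $\theta^*$.
- **(c)** The radius $r$ is arbitrary, $\eta\ge\eta_0(r)$, and $\ker(\Pi_\omega B_\omega)=T_{\theta^*}\mathcal M_G$ for all $\omega\in\Omega$.

There exist $\delta_0,h_0,M>0$ with this property. For every $h\in[0,h_0]$ and every start with $\psi_0\in K_r$ and $|\theta_0-\theta^*|+|u_0|\le\delta_0$, there is $\theta_\infty\in\mathcal M_G$ such that

$$
|\theta_t-\theta_\infty|+|u_t|\le\frac{M\rho_0}{\sqrt{1+\rho_0^2\,t}}\qquad\text{at all times }t.\tag{6}
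$$

Case (a) is the general statement. The other two cases allow arbitrarily large weights. The kernel condition in (c) says that critics vanishing on the data already identify the generator. It holds, for example, when the generator moves finitely many distinct atoms and the features span the polynomials of sufficiently high degree.

The proof, given in Section 5.1, uses the Lyapunov function

$$
V=\frac{d^2}{2}\Big(1+\frac{\alpha|w|^2+\kappa\,\ell(\theta,\psi)}{\eta}\Big)+\frac\beta\eta\,\ell(\theta^*,\psi)^2 .\tag{7}
$$

The term $d^2/2$ dissipates only $\Delta^2$, which can vanish while $Q_\theta\ne P$. The corrections show that in this situation the critic must lower either its loss or the norm of its output layer. Completing a partial dissipation by cross terms is an idea from hypocoercivity [11] and the construction of strict Lyapunov functions [12].

**Corollary 3.3 (Unconstrained training)**

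In case (b) with fixed features, every equilibrium $(\theta^*,w^*)$ with $u=0$ is Lyapunov stable for the unconstrained flow. Nearby trajectories converge to an equilibrium at rate (6).

*Proof:* Here $\Pi F=0$ almost surely, so $\Pi w$ is constant while the constraint is inactive. Take $r=|w^*|+1$. By (6), $u$ stays small, so the constraint never becomes active and $w_t\to\Pi w_0$. □

### 3.3 Optimality Analysis

In this section $h=0$, and $W$ is the unit ball in all examples. The *planar Dirac model* is the two-dimensional version of the example in [3]: $P=\delta_0$, $Q_\theta=\delta_\theta$ and $C_w(x)=w\cdot x$ on $\mathbb R^2$. It satisfies (A1)–(A3) and the kernel condition in (c).

**Proposition 3.4 (The rate is exact)**

1. In case (b), every start with $u_0=0$ and $\theta_0\notin\mathcal M_G$ near $\theta^*$ has $d_t\asymp t^{-1/2}$ as $t\to\infty$.
2. In the planar Dirac model, take $r,\eta$ as in (a) or (c), $|w_0|=r$, and a small nonzero $\theta_0\perp w_0$. Then $|\theta_t|\asymp t^{-1/2}$, while $w_t$ stays on the circle of radius $r$ and winds around it infinitely often.

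In the second part, the generator converges although the critic keeps slope $r$ and has no limit. Theorem 3.2 therefore cannot be strengthened to stability of individual equilibria.

We next compare XORGAN with other objectives. Call an objective *value-based* if it has the form

$$
\mathbb E\,\Phi\big(C_\psi(x_1),\dots,C_\psi(x_k),C_\psi(y_1),\dots,C_\psi(y_k)\big),\qquad \Phi\in C^3(\mathbb R^{2k}),
$$

with independent $x_i\sim P$ and $y_j\sim Q_\theta$. Put $\Psi=\sum_{j>k}\partial_j\Phi$. The minimax, non-saturating, Wasserstein and relativistic generator losses have $\Psi(0)\ne0$. The XOR loss has $\Psi(0)=0$.

**Proposition 3.5 (Limits of value-based objectives)**

1. In the unconstrained planar Dirac model, any pair of value-based objectives conserves $\det(w,\theta)$. So, from almost every start, $\theta_t\to0$ forces $|w_t|\to\infty$.
2. Replace $L_{XOR}$ in (2) by a value-based objective with $\Psi(0)\ne0$. For all $r,\eta$, the planar Dirac model has $\theta_t\not\to0$ whenever $\det(w_0,\theta_0)\ne0$.
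3. No value-based replacement for $L_{XOR}$ satisfies case (a) of Theorem 3.2 with $d_t=o(t^{-1/2})$ for all models and all nearby starts.

*Proof:* In the Dirac model both objectives are functions of $w\cdot\theta$. Thus

$$
\dot\theta=-g(w\cdot\theta)\,w,\qquad \dot w=a(w\cdot\theta)\,\theta-\lambda w,
$$

with continuous $a,g$ and $g(0)=\Psi(0)$. The multiplier satisfies $0\le\lambda\le|a||\theta|/r$ and vanishes off the boundary. For $J=\det(w,\theta)$ we get $\dot J=-\lambda J$, which proves part 1.

For part 2, suppose that $\theta_t\to0$. Then $\dot w\to0$, and so $\theta_{t+1}-\theta_t=-\Psi(0)w_t+o(1)$. Hence $w_t\to0$. Eventually $\lambda=0$ and $J$ is a nonzero constant, a contradiction.

For part 3 we may now assume $\Psi(0)=0$. Let $P$ and $Z$ be uniform on $\{\pm1\}$, with $G_\theta(z)=z+\theta$ and $C_w(x)=wx$. This model satisfies (A1)–(A3), with $d=|\theta|$ and $u=w$. The arguments of $\Psi$ have size $O(|w|)$ and mean $0$ or $w\theta$. Therefore

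$$
\dot\theta=-w\,\mathbb E\Psi=O(w^2|\theta|+|w|^3)=O(\rho^3).
$$

By Lemma 5.4, a trajectory with $w_0=0\ne\theta_0$ either leaves a fixed neighbourhood of the origin or decays no faster than $t^{-1/2}$. □

Part 1 leaves open whether the unconstrained XORGAN generator might stay near the target while its critic diverges. In general it does not.

**Proposition 3.6 (Instability without a weight bound)**

Let $P=\delta_0$ on $\mathbb R^2$ and $C_w(x)=w\cdot x$. Let $Z$ be uniform on $\{1,2\}$ and $G_\theta(i)=\theta_ie_i$, where $e_1,e_2$ is the standard basis. For every $\eta>0$ there is $\varepsilon>0$ such that unconstrained XORGAN trajectories starting arbitrarily close to $(0,0)$ reach $|\theta|\ge\varepsilon$. The same holds with the constraint if $r\ge3\eta^{1/4}$.

This model satisfies (A1)–(A3) and the kernel condition in (c). So neither threshold in Theorem 3.2 can be dropped. Propositions 3.4 and 3.6 are proved in the supplementary material.

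## 4 Conclusions and Future Work

The stability hoped for in [7] fails for the unconstrained dynamics in general, and holds once the critic's weights are suitably bounded. The objective matters here: by Proposition 3.5, the same bound does not rescue the usual generator losses. The cost of omitting the gradient penalty is a polynomial rate instead of an exponential one.

Our results are local and use exact gradients. We have not treated minibatch noise or changes in the rank of $A_\omega$. We also do not know whether a fast critic permits large radii outside cases (b) and (c).

## 5 Supplementary Material

### 5.1 Proofs about Stability of XORGAN Training

#### 5.1.1 Conventions and basic estimates

We treat discrete and continuous time together. Write $\partial_hg=(g^+-g)/h$ for $h>0$. For $h=0$, let $\partial_hg=\dot g$, defined almost everywhere, and let $g^+=g$.

Fix $\bar r\ge r$. In case (a) take $\bar r=1$ and require $r_0\le1$. In the other cases take $\bar r=r$. Positive constants $c,M$, and those implicit in $\lesssim$, $\asymp$ and $O$, may change from line to line. They depend only on the model, $W$, $\Omega$ and $\bar r$. We work on

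$$
U_\delta=\{|\theta-\theta^*|\le\delta,\ \psi\in K_r,\ |u|\le\delta\}
$$

with $\delta$ and $h$ small. The symbol $o(1)$ denotes a quantity tending to zero uniformly on $U_\delta$ as $(\delta,h)\to0$, with $r,\eta,\alpha,\kappa,\beta$ fixed.

Near $\theta^*$, the nearest-point projection $\pi$ onto $\mathcal M_G$ is $C^2$. Put $\bar F=F(z;\pi\theta,\omega)$. Since $Q_{\pi\theta}=P$, we may take $\bar s=w\cdot\bar F=u\cdot\bar F$. Define

$$
p=\ell(\theta^*,\psi)=2\mathbb E\varphi(\bar s),\qquad 
\gamma=\sup_{U_{2\delta}}\big(\|\nabla_\theta s\|_4+\|\nabla_\theta^2s\|_4\big).
$$

We always have $\gamma\lesssim r$. In case (b), $s=u\cdot F$ for all $\theta$ near $\theta^*$, so $\gamma\lesssim\delta$.

By (A3) and compactness, $\Pi_\omega$ is continuous and the nonzero eigenvalues of $A_\omega$ are bounded below. Using (A1) and $a^2/2-a^4/12\le\varphi(a)\le a^2/2$, we obtain

$$
\begin{gathered}
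\|\bar s\|_4\lesssim|u|,\qquad \|s-\bar s\|_4\le\gamma d,\qquad p\asymp|u|^2,\\
|\nabla_\psi p|\lesssim|u|,\qquad|\nabla_\psi\ell-\nabla_\psi p|\lesssim d .
\end{gathered}\tag{8}
$$

Then (5) gives

$$
\partial_h\theta=-2\Delta\nabla_\theta\Delta+O(\gamma\rho^3),\qquad|\partial_h\theta|\lesssim|\Delta|+\rho^3.\tag{9}
$$

Let $v=\partial_h\psi/\eta$ and $n=-\nabla_\psi\ell-v$. In both settings $n\in\mathcal N_{K_r}(\psi^+)$ and $n\cdot v\ge0$. For $h>0$, the latter follows from $n\cdot(\psi-\psi^+)\le0$. For $h=0$, it holds because $\tau\mapsto n_t\cdot\psi_\tau$ is maximal at $\tau=t$. Hence

$$
\nabla_\psi\ell\cdot v\le-|v|^2,\qquad|v|+|n|\lesssim\rho.\tag{10}
$$

For $w'\in rW$ we have $n_w\cdot(w'-w^+)\le0$. Since $w^+=w+h\eta v_w$, this gives

$$
(\nabla_w\ell+v_w)\cdot(w-w')\le o(1)\rho^2 .\tag{11}
$$

Finally, $s$, $\bar s$ and $\Delta$ are linear in $w$, and $a\tanh a\ge\varphi(a)\ge0$. Therefore

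$$
w\cdot\nabla_w\ell=\mathbb E[\bar s\tanh\bar s]+\mathbb E[s\tanh s]-\Delta\ge p/2-\Delta.\tag{12}
$$

#### 5.1.2 The Lyapunov function

**Lemma 5.1 (Rates of change)**

On $U_\delta$,

$$
\partial_h(d^2/2)\le-\Delta^2+(M\gamma+o(1))\rho^4,\tag{13}
$$

$$
\partial_h(|w|^2/2)\le\eta\big(\Delta-p/2+o(1)\rho^2\big),\tag{14}
$$

$$
\partial_h\ell\le-\tfrac\eta2|v|^2+M(|\Delta|+\rho^3),\tag{15}
$$

$$
\partial_hp\le\eta(-cp+Md^2),\qquad\partial_h(p^2)\le\eta(-c|u|^4+Md^4).\tag{16}
$$

*Proof:* Since $d(\theta')\le|\theta'-\pi\theta|$ for every $\theta'$, with equality at $\theta$,

$$
\partial_h(d^2/2)\le(\theta-\pi\theta)\cdot\partial_h\theta+\tfrac h2|\partial_h\theta|^2 .
$$

The gap $\Delta$ vanishes at $\pi\theta$, so Taylor's formula gives $(\theta-\pi\theta)\cdot\nabla_\theta\Delta=\Delta+O(\gamma d^2)$. By (9), the right side above is at most

$$
-2\Delta^2+M\gamma|\Delta|d^2+M\gamma\rho^4+o(1)(\Delta^2+\rho^4).
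$$

Young's inequality and $\gamma\lesssim1$ give (13).

For (14), write $\partial_h(|w|^2/2)=\eta\,w\cdot v_w+\frac12h\eta^2|v_w|^2$. Then apply (10), (11) with $w'=0$, and (12).

For (15), first change $\psi$ and then $\theta$. By (10), the first change contributes at most $-\eta|v|^2+Mh\eta^2|v|^2$. The second contributes at most $M|\partial_h\theta|$, which (9) bounds.

For (16), we first show that $p\lesssim|v|^2+d^2$. We may assume $u\ne0$. The point

$$
w'=\frac{w-u}{1+|u|/r}
$$

is a convex combination of $w$ and $-ru/|u|$, so it belongs to $rW$. It lies in $\ker A_\omega$ and satisfies $|w-w'|\le(1+|w|/r)|u|\lesssim|u|$. The function $p$ is convex in $w$ and vanishes at $w'$. By (8) and (11),

$$
p\le\nabla_wp\cdot(w-w')\le M|u|(|v|+d)+o(1)\rho^2 .
$$

The claim follows from $p\asymp|u|^2$. Next, (8) and (10) give

$$
\partial_hp\le\eta\big(-|v|^2+Md|v|+o(1)|v|^2\big)\le\eta\big(-\tfrac12|v|^2+Md^2\big).
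$$

With the claim, this proves the first inequality in (16). The second follows from Young's inequality, the identity $\partial_h(p^2)=2p\,\partial_hp+h(\partial_hp)^2$, and $|\partial_hp|\lesssim\eta\rho^2$. □

**Lemma 5.2 (The critic detects the generator's error)**

There is a constant $\gamma_1>0$ such that, if $\gamma\le\gamma_1$,

$$
d^2\lesssim|u|^2+|v|^2+\Delta^2/r^2+o(1)\rho^2 .
$$

Under the kernel condition in (c), this holds for any $\gamma$ and without the term $|u|^2$.

*Proof:* If $\nabla_w\ell\neq0$, apply (11) with $w'=-r\nabla_w\ell/|\nabla_w\ell|$ and use (12). This gives

$$
|\nabla_w\ell|\le M|v|+|\Delta|/r+o(1)\rho^2.\tag{17}
$$

By (3), $\nabla_w\ell=\mu+b$, where

$$
\mu=\mathbb E(F-\bar F),\qquad b=\mathbb E[\bar F\tanh\bar s+F\tanh s].
$$

Uniformly in $\omega$, we have $\mu=\frac12B_\omega(\theta-\pi\theta)+o(1)d$. The direction of $\theta-\pi\theta$ is within $o(1)$ of the normal space at $\theta^*$. Thus (A2) and compactness give $|\mu|\ge cd$. By (8), $|b|\lesssim|u|+\gamma d$. For small $\gamma$, (17) now proves the first assertion.

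Under the kernel condition in (c), the same argument gives $|\Pi_\omega\mu|\ge cd$. Since $\Pi_\omega\bar F=0$, we have $|\Pi_\omega F|\le Hd$, and so $|\Pi_\omega b|\lesssim\rho d$. Again (17) concludes the proof. □

**Lemma 5.3 (Strict decrease)**

In each case of Theorem 3.2 there are weights $\alpha\ge0$ and $\kappa,\beta>0$ such that, for small $\delta$ and $h$, the function (7) satisfies

$$
\partial_hV\le-\tfrac18\Delta^2-c\kappa\rho^4\qquad\text{on }U_\delta.\tag{18}
$$

*Proof:* Put $m=1+(\alpha|w|^2+\kappa\ell)/\eta$ and require

$$
\alpha\max_{w\in\bar rW}|w|^2\le\eta/2.\tag{19}
$$

Since $\ell$ and $\ell^+$ are $o(1)$, both $m$ and $m^+$ lie in $[\frac12,2]$. The product rule reads

$$
\partial_hV=m^+\partial_h(d^2/2)+\tfrac12d^2\,\partial_hm+\tfrac\beta\eta\,\partial_h(p^2).
$$

Insert Lemma 5.1 and use

$$
(\alpha+M\kappa/\eta)\,d^2|\Delta|\le\tfrac14\Delta^2+(\alpha+M\kappa/\eta)^2d^4 .
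$$

We obtain

$$
\begin{aligned}
\partial_hV\le{}&-\tfrac14\Delta^2-c\,d^2(\alpha|u|^2+\kappa|v|^2)-c\beta|u|^4\\
&+M(\alpha^2+\kappa^2/\eta^2+\beta)d^4+(M\gamma+o(1))\rho^4 .
\end{aligned}
$$

In cases (a) and (b), take $\alpha=\kappa$ and require $\gamma\le\gamma_1$. In case (c), take $\alpha=0$. Multiply the inequality of Lemma 5.2 by $\kappa d^2$ and note that $\kappa d^2\Delta^2/r^2=o(1)\Delta^2$. With fixed constants $c_1,M_1$, this yields

$$
\begin{aligned}
\partial_hV\le{}&-\tfrac18\Delta^2-\big[c_1\kappa-M_1(\alpha^2+\kappa^2/\eta^2+\beta)\big]d^4\\
&-c_1\beta|u|^4+(M_1\gamma+o(1))\rho^4 .
\end{aligned}
$$

Set $\beta=c_1\kappa/(4M_1)$ and require

$$
M_1(\alpha^2+\kappa^2/\eta^2)\le c_1\kappa/4.\tag{20}
$$

Then, with $c_2>0$ depending only on $c_1$ and $M_1$,

$$
\partial_hV\le-\tfrac18\Delta^2-(c_2\kappa-M_1\gamma-o(1))\rho^4 .
$$

It remains to meet the requirements above together with $M_1\gamma\le c_2\kappa/2$.

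In cases (a) and (b), choose $\kappa$ small, depending on $\eta$, so that (19) and (20) hold. Then make $\gamma$ small, by reducing $r$ in case (a) and $\delta$ in case (b).

In case (c), (19) is trivial and $\gamma\lesssim1$. Choose $\kappa$ large enough that $M_1\gamma\le c_2\kappa/2$. Then (20) holds for all large $\eta$.

In every case, $\delta$ and $h$ are reduced last. □

#### 5.1.3 Proof of Theorem 3.2

From now on constants may depend on $r$ and $\eta$, but not on $h$ or the starting point. Fix a small $\delta$. Reduce $h_0$ so that one step from $U_\delta$ lands in $U_{2\delta}$. On this set $V\asymp d^2+|u|^4\lesssim\rho^2$. The estimates below hold up to and including the first exit from $U_\delta$. Points with $V=0$ are stationary, so we may assume $V>0$.

*Distance to $\mathcal M_G$.* By (18), $\partial_hV\le-cV^2$, and hence $\partial_h(1/V)\ge c$. Consequently

$$
d_t^2\lesssim V_t\lesssim E_t:=\frac{\rho_0^2}{1+\rho_0^2t}.
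$$

*The critic on the data.* By (16), $\partial_hp\le-cp+ME$. Also $\partial_hE\ge-\rho_0^2E$. For a large constant $N$ and small $\rho_0$, we therefore have $p_0\le NE_0$ and

$$
\partial_h(p-NE)\le-c\,(p-NE).
$$

Taking $ch_0\le1$ gives $|u_t|^2\lesssim p_t\le NE_t$.

*Drift along $\mathcal M_G$.* We bound the length of the path, as in Łojasiewicz's argument for gradient flows. On $\mathcal M_G$, the derivative $\pi'$ is the projector onto the tangent space and $\Delta$ vanishes identically. So the Lipschitz function $\pi'\nabla_\theta\Delta$ vanishes there, and is $O(d)$ nearby. By (9), (18) and concavity of the square root,

$$
|\partial_h(\pi\theta)|\lesssim d|\Delta|+\rho^3+\Delta^2\lesssim\frac{\Delta^2+\rho^4}{\rho}\lesssim\frac{-\partial_hV}{\sqrt V}\le-2\,\partial_h\sqrt V .
$$

Thus the path of $\pi\theta$ after time $t$ has length $O(\sqrt{E_t})$.

Together these bounds give $|\theta_t-\theta^*|+|u_t|\lesssim\delta_0$. For small $\delta_0$, no exit from $U_\delta$ occurs. Then $\pi\theta_t$ converges to some $\theta_\infty\in\mathcal M_G$, and (6) follows. □

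### 5.2 Proofs about the Convergence Rate

**Lemma 5.4 (Cubic generator updates are slow)**

Let the critic follow (2), and let the generator follow any law with $|\dot\theta|\lesssim\rho^3$ on $U_\delta$, with $\delta$ small. If $u_0=0$, then $d_t^2\ge d_0^2/(1+Md_0^2t)$ for as long as the trajectory stays in $U_\delta$.

*Proof:* The proof of (16) does not use the generator's law. With the constants of its first inequality, put $N=4M/c$. Since $|\partial_t(d^2)|\lesssim\rho^4$, for small $\delta$ we have

$$
\partial_t(p-Nd^2)\le\eta(-cp+Md^2)+O(\rho^4)\le-\tfrac{\eta c}2(p-Nd^2).
$$

So $p\le Nd^2$ throughout, and $\rho\lesssim d$. Hence $|\partial_t(d^2)|\lesssim d^4$, which integrates to the claim. □

*Proof of Proposition 3.4:* The upper bounds come from Theorem 3.2.

In case (b), $s=u\cdot F$. So $|\Delta|\lesssim|u|d$ and $|\nabla_\theta\Delta|\lesssim|u|$. By (9), Lemma 5.4 applies, which proves part 1.

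For part 2, let $e=(\cos\xi,\sin\xi)$ and $e^\perp=(-\sin\xi,\cos\xi)$. Write $w=re$ and $\theta=xe+ye^\perp$, so that $s=rx/2$. While $x\le0$, the critic's ascent direction does not point into the disc, and (2) becomes

$$
\dot\xi=-ay,\qquad\dot x=-r(\tanh2s-\tanh s)-ay^2,\qquad\dot y=axy,
$$

where $a=\eta(1+\tanh s)/(2r)$.

Let $N=4\eta/r^3$. For small $|y_0|$, the region $-Ny^2\le x\le0$, $0<|y|\le|y_0|$ is forward invariant. Indeed, $|y|$ does not increase there, and $\dot x<0$ at $x=0$. At $x=-Ny^2$,

$$
\partial_t(x+Ny^2)=\Big(\frac{2\eta}r-\frac\eta{2r}\Big)y^2+O(y^4)>0 .
$$

In this region $|\partial_t(y^2)|\lesssim y^4$, so $|y|\gtrsim t^{-1/2}$ for large $t$. Since $y$ keeps its sign, $|\xi_t|\to\infty$. □

### 5.3 Proof about Instability of Unconstrained Training

We prove Proposition 3.6. Put $s_i=w_i\theta_i/2$. By (3) and (4),

$$
\begin{aligned}
\dot w_i&=-\tfrac\eta4(1+\tanh s_i)\,\theta_i,\\
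\dot\theta_i&=-\tfrac14\big[\tanh(s_1+s_2)+\tanh2s_i-2\tanh s_i\big]w_i .
\end{aligned}\tag{21}
$$

The variables $\eta^{-1/4}w$, $\eta^{1/4}\theta$ and $\eta^{1/2}t$ reduce this to $\eta=1$. It therefore suffices to construct escaping trajectories for $\eta=1$ along which $|w|<3$.

**Step 1: rotating coordinates.** With $e,e^\perp$ as above, write

$$
w=Re,\qquad\theta=xe+ye^\perp,\qquad X=\frac x{y^2}+\frac2{R^3}.
$$

Let $R$ range over a compact interval $I\subset(0,\infty)$, let $|X|\le1$, and let $y>0$ be small. The constants in $O(\cdot)$ depend only on $I$. We have

$$
s_1+s_2=\tfrac12Rx,\qquad s_2=\tfrac14Ry\sin2\xi+O(y^2).
$$

Substitute these into (21) and use $\tanh2a-2\tanh a=-2a^3+O(a^5)$. This gives

$$
\dot\xi=-\frac y{4R}+O(y^2),\qquad\dot y=O(y^3),\qquad\dot x=-\frac{R^2x}8-\frac{y^2}{4R}+O(y^3),
$$

and hence

$$
\dot X=-\tfrac18R^2X+O(y).\tag{22}
$$

It also gives

$$
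\begin{aligned}
R\dot R&=-\tfrac12(s_1+s_2+s_1^2+s_2^2)+O(y^4),\\
\theta\cdot\dot\theta&=-\tfrac12(s_1+s_2)^2+s_1^4+s_2^4+O(y^6).
\end{aligned}
$$

In the new coordinates these become

$$
\begin{aligned}
\dot R&=y^2\Big[\frac1{2R^3}-\frac{R\sin^22\xi}{16}-\frac X4+O(y)\Big],\\
\partial_t\log|\theta|&=y^2\Big[\frac{R^4\sin^42\xi}{128}-\frac{R^2}8\Big(X-\frac2{R^3}\Big)^2+O(y)\Big].
\end{aligned}
$$

**Step 2: averaging.** We remove the angle by the standard first-order change of variables [13]:

$$
\begin{aligned}
\tilde R&=R-\frac{R^2y}4\int_0^\xi\big(\sin^22\tau-\tfrac12\big)\,\mathrm d\tau,\\
\Lambda&=\log|\theta|+\frac{R^5y}{32}\int_0^\xi\big(\sin^42\tau-\tfrac38\big)\,\mathrm d\tau .
\end{aligned}
$$

Both integrals are periodic in $\xi$. Thus $\tilde R=R+O(y)$ and $\Lambda=\log y+O(y)$. Differentiation gives

$$
\dot{\tilde R}=y^2\big[a(\tilde R)-X/4+O(y)\big],\qquad\dot\Lambda=y^2\big[g(R,X)+O(y)\big],\tag{23}
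$$

where

$$
a(R)=\frac1{2R^3}-\frac R{32},\qquad g(R,X)=\frac{3R^4}{1024}-\frac{R^2}8\Big(X-\frac2{R^3}\Big)^2 .
$$

The function $a$ is strictly decreasing, $a(2)=0$, and $g(2,0)=1/64$. Choose $\zeta,\nu\in(0,\frac14)$ such that $g\ge1/100$ for $|R-2|\le2\zeta$ and $|X|\le\nu$, and such that

$$
a(2-\zeta)\ge\nu,\qquad a(2+\zeta)\le-\nu .
$$

**Step 3: escape.** Take $I=[1,3]$ and consider

$$
T=\{R\in I,\ |\tilde R-2|\le\zeta,\ |X|\le\nu,\ 0<y<\varepsilon\}.
$$

Fix a sufficiently small absolute constant $\varepsilon$. Then $|R-2|<2\zeta$ on $T$. By (22) and (23), the field points strictly inward on the faces $|X|=\nu$ and $|\tilde R-2|=\zeta$, and $\dot\Lambda\ge y^2/200$ throughout $T$.

Along a trajectory in $T$, $\Lambda$ increases, so $y$ stays bounded below by a positive number. Hence $\Lambda$ grows at least linearly. Since $\Lambda$ is bounded above on $T$, the trajectory leaves $T$, necessarily through $y=\varepsilon$.

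**Step 4: entry from near the origin.** Fix any $R_0\in(0,1)$ and take $I=[R_0/2,3]$. Start at $R=R_0$, $\xi=0$, $X=0$ and $y=y_0$.

While $y$ is below a threshold depending on $R_0$, (22) keeps $|X|\le\nu$. Under the same condition, (23) gives $\dot{\tilde R}\ge\nu y^2/2$ until $\tilde R=2-\zeta$. So during this phase $R\in I$ and $\int y^2\,\mathrm dt\le4/\nu$.

Since $\partial_t\log y=O(y^2)$, the ratio $y/y_0$ stays between two positive constants depending only on $R_0$. For small $y_0$ the threshold is therefore never reached, and the trajectory enters $T$ in finite time.

Both $R_0$ and $y_0$ can be arbitrarily small, whereas $\varepsilon$ is fixed. By Step 3 these trajectories reach $|\theta|\ge\varepsilon$, with $|w|<3$ throughout. □
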